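# Importance sampling that is safe for every convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen & Zhou (1998) showed that mixture importance sampling, with optimal but unknown control variate coefficients, has no more variance than any component would give from its share of the sample. This article removes the unknown coefficients, replaces variance by an arbitrary convex loss, and finds the leading term of the cost. Consider importance samplers that use $n$ draws from a density $p$, where $p$ lies in a given $r$-dimensional space and $np\le\rho$ for a given integrable $\rho$. For $0<\epsilon\le1/2$ we prove that a single randomized rule with positive weights is a conditional expectation of every one of these samplers. It evaluates the integrand at most $(1+\epsilon)\int\rho+Cr\epsilon^{-4}\log(1/\epsilon)$ times on average, where $C$ is absolute. For any finite list of samplers the leading term $\int\max_j n_jp_j$ is optimal, even among adaptive unbiased methods that only match the variances. The result is an existence theorem, and only evaluations of the integrand are counted.

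KEY WORDS: control variates, convex order, multiple importance sampling, Rao-Blackwellization, reflection coupling, regret

## 1 Introduction

This paper asks how many function values it takes to be at least as accurate as each of several importance samplers, whatever the integrand and whatever convex loss is used. The proofs use standard facts about Poisson processes, martingales and Brownian motion.

The quantity to be estimated is

$$I=\int_{(0,1)^d}f(x)\,dx. \tag{1}$$

We have densities $p_1,\dots,p_m$, and we would like to take $n_j$ draws from $p_j$ if only we knew which $j$ suits $f$. In a stress test, for instance, each $p_j$ might shift a different risk factor. Put $n=\sum_jn_j$, and let $\sigma_j^2$ be the variance of $f/p_j$ under $p_j$. Theorem 1 of Owen & Zhou (1998) gives an unbiased estimate from $n$ function values with

$$\operatorname{Var}(\hat I)\le\min_j\sigma_j^2/n_j. \tag{2}$$

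This guarantee has three limitations. The estimate contains coefficients that depend on unknown integrals of $f$. It controls only variance, so it is empty when every $\sigma_j^2$ is infinite, and it does not pass on the tail behavior of a good sampler. Finally, it pays for all $m$ samples even when the densities overlap heavily.

We address all three. Let $S=\int\max_jn_jp_j(x)\,dx$, so that $S\le n$. For $0<\epsilon\le1/2$ we find $N$ random points with positive weights, not depending on $f$, such that

$$E(N)\le(1+\epsilon)S+Cm\,\epsilon^{-4}\log(1/\epsilon). \tag{3}$$

The resulting estimate is a Rao-Blackwellization of the $n_j$-point importance sampling estimate from $p_j$, for all $j$ at once. As usual, the comparison with $p_j$ applies to integrable $f$ that vanish where $p_j$ does. The list of samplers may be infinite, in which case $m$ is replaced by the dimension of its span, assumed finite.

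The price is that $N$ is random, and that (3) exceeds $n$ when the $n_j$ are small or the supports are nearly disjoint. The construction passes through limits, and we make no claim about its running time.

Section 2 reviews the mixture bound and defines the stronger notion of safety. Section 3 constructs a sparse rule that integrates the densities exactly and is a conditional expectation of a Poisson sample. Thinning that sample yields draws from any $p_j$, but the number of draws is random and may be far too small. Section 4 overcomes this. Averaging independent copies of the rule turns Poisson sample sizes into fixed ones, and the number of copies depends only on $\epsilon$. Section 5 gives the main result, Theorem 1, and compares it with earlier work. Section 6 shows that $S$ cannot be reduced for any list, and that some excess over $n$ can be unavoidable. Section 7 has three examples.

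Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 2 Two kinds of safety

### 2.1 Mixture sampling with control variates

The importance sampler $(p,n)$ is

$$\hat I_{p,n}=\frac1n\sum_{i=1}^n\frac{f(Y_i)}{p(Y_i)},\qquad Y_i\ \text{iid from}\ p .$$

Building on Hesterberg (1995) and Veach & Guibas (1995), Owen & Zhou (1998) draw the $Y_i$ from $p_\alpha=\sum_j\alpha_jp_j$ and use

$$\hat I_{\alpha,\beta}=\frac1n\sum_{i=1}^n\frac{f(Y_i)+\sum_j\beta_jp_j(Y_i)}{p_\alpha(Y_i)}-\sum_j\beta_j. \tag{4}$$

They prove (2), with $n_j=n\alpha_j$, for the variance minimizing $\beta$. In practice $\beta$ is fitted by regression, and then unbiasedness and (2) hold only asymptotically.

### 2.2 Covering

A *rule* is a random measure $Q=\sum_{i=1}^NW_i\delta_{x_i}$ with $W_i>0$, drawn without reference to $f$. Its estimate is $Q(f)=\sum_iW_if(x_i)$. It is *exact* for $v$ if $Q(v)=\int v$ almost surely. We write $pQ$ for $\sum_iW_ip(x_i)\delta_{x_i}$, and we identify a density with its measure.

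We say that $Q$ *covers* $(p,n)$ if it can be coupled with iid draws $Y_1,\dots,Y_n$ from $p$ so that

$$E\Big(\frac1n\sum_{i=1}^n\delta_{Y_i}\,\Big|\,Q\Big)=pQ. \tag{5}$$

Different samplers may use different couplings. If $f$ is integrable and vanishes where $p$ does, then (5) gives $Q(f)=E(\hat I_{p,n}\mid Q)$. So $Q(f)$ is unbiased, and by Jensen's inequality

$$E\,L\big(Q(f)-I\big)\le E\,L\big(\hat I_{p,n}-I\big)\quad\text{for every convex }L. \tag{6}$$

Here $f$ may be vector valued, and no second moment is needed.

**Proposition 1** *Let $Q_1,\dots,Q_k$ be independent rules that are exact for the density $p$ and have $E(pQ_i)=p$. Then their average covers $(p,n)$ for every $n\le k$.*

**Proof:** Each $pQ_i$ is a probability measure. Choose $n$ distinct indices at random, and draw one point from $pQ_i$ for each chosen $i$. These points are iid from $p$ and satisfy (5). □

This already settles the usual equal allocation with a fixed budget. A distribution on a Polish space is a mixture of distributions that have at most $m$ atoms and share its means for $m-1$ given integrable functions (Winkler 1988). Apply this to $\bar p=\sum_jp_j/m$ and the functions $p_j/\bar p$, $j<m$, and divide the atoms' weights by $\bar p$. We get an unbiased rule with at most $m$ points that is exact for every $p_j$. The average of $k$ copies covers every $(p_j,k)$ with at most $mk$ points. Unequal sample sizes, and any gain from overlap, take more work.

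## 3 Balanced Poisson sampling

**Proposition 2** *Let $\rho\ge0$ have $S=\int\rho<\infty$. Let $\mathcal V$ be a space of dimension $r\ge1$ of integrable functions that vanish where $\rho$ does. There is a rule $Q$ on $\{\rho>0\}$, exact on $\mathcal V$, and a Poisson process $X$ with intensity $\rho$, such that*

$$E(X\mid Q)=\rho Q,\qquad E(N)\le S+C\big(\sqrt{rS}+r\big). \tag{7}$$

The proof occupies this section. It uses a martingale walk under linear constraints, an idea from the cube method of Deville & Tillé (2004) and from Lovett & Meka (2015) and Bansal (2019). We obtain the walk as the average of two unconstrained walks, coupled by reflection in the spirit of Lindvall & Rogers (1986).

### 3.1 Reflected moves

Let $h_x\in\mathbb R^r$ be the vector of basis functions of $\mathcal V$ at $x$, divided by $\rho(x)$. Draw a Poisson process with intensity $K\rho$, where $K>1$. We condition on its points until the end of Section 3.3.

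Each point carries a hidden number $q_x$ and two observed numbers $s_x$ and $u_x$. All three start at $1/K$. With $\mathcal F$ denoting the observed history, we will maintain

$$0\le q_x\le u_x\le1,\quad E(q_x\mid\mathcal F)=s_x,\quad \sum_xs_xh_x=\frac1K\sum_xh_x,\quad E\prod_{x\in T}q_x=K^{-|T|} \tag{8}$$

for every set $T$ of points.

A *move* is specified by $\mathcal F$-measurable speeds $\gamma_x\ge0$ and closed intervals $J_x\subset[0,1]$ containing $u_x$. Points with $u_x=0$ have speed zero. Two processes $u^+$ and $u^-$ start at $u$ and run for one unit of time. A point with positive speed is *active* until either $u_x^+$ or $u_x^-$ reaches an end of $J_x$. At that time both stop. On the active coordinates,

$$du^+_x=\gamma_x\,dB_x,\qquad du^-_x=\gamma_x\,(dB-2\Pi\,dB)_x. \tag{9}$$

Here $B$ is a fresh standard Brownian motion, and $\Pi$ is the orthogonal projection onto the column space of the matrix with rows $\gamma_x(s_x/u_x)h_x^{\mathsf T}$, for active $x$. These rows use the values at the start of the move, so $\Pi$ changes only when a point stops.

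The path of $B$ is observed. A fresh fair sign $\sigma$ is hidden. At the end of the move we set

$$q_x'=q_x\frac{u_x^\sigma}{u_x},\qquad s_x'=s_x\frac{u_x^++u_x^-}{2u_x},\qquad u_x'=\max(u_x^+,u_x^-)$$

for the points with positive speed.

The first two parts of (8) are clearly preserved. The third is preserved because $u^++u^-$ is driven by $2(dB-\Pi\,dB)$. The map $\mathrm{Id}-2\Pi$ is orthogonal, so distinct coordinates of $u^-$ have zero covariation, as do those of $u^+$. Their products are therefore bounded martingales, and this preserves the fourth part. Along an infinite sequence of moves, $q_x$ and $s_x$ are bounded martingales and $u_x$ is a bounded submartingale. They converge, and (8) holds in the limit.

Let $\ell_x=E\int_0^1\Pi_{xx}\,dt$, with $\Pi_{xx}=0$ for inactive $x$, and with expectations conditional on the past. Since $u'=(u^++u^-)/2+|u^+-u^-|/2$, we have

$$\sum_x\ell_x\le r,\qquad E(u_x^+-u_x^-)^2=4\gamma_x^2\ell_x,\qquad 0\le E(u_x')-u_x\le\gamma_x\sqrt{\ell_x}. \tag{10}$$

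### 3.2 Removing points

One move usually sends only one of $u_x^\pm$ to zero. To remove a point entirely we use infinitely many moves, in which other points absorb a growing share of the reflection.

**Lemma 1** *Let $A$ be a set of $2M$ points with $0<u_x\le\bar u\le1/2$, where $M\ge Cr$ for a large enough $C$. There is a sequence of moves on $A$ after which the expected number of its points with $u_x=0$ is at least $M/64$. The expected increase in $\sum_xu_x$ is at most $2\bar u\sqrt{rM}$.*

**Proof:** Let $z_x=s_xh_x$ at the start, and work in the span of these vectors. Choose $M$ *helpers* $H\subset A$ to maximize $\det\sum_Hz_xz_x^{\mathsf T}$. A change of basis does not affect $\Pi$, so assume that this matrix is the identity. Call the other points *candidates*.

We use a standard exchange argument; compare Avron & Boutsidis (2013). Adding a candidate $x$ to $H$ multiplies the determinant by $1+|z_x|^2$. Then deleting the point of least leverage multiplies it by at least $1-r/(M+1)$. By maximality $|z_x|^2\le r/(M+1-r)$, and so

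$$\sum_{x\in H}|z_x|^2\le r,\qquad\sum_{x\in A\setminus H}|z_x|^2\le2r. \tag{11}$$

Let $y_x$ be $u_x$ divided by its starting value, and measure speeds and intervals in these units. Move $t=0,1,2,\dots$ is as follows.

- A helper has speed $8^{-t}$ and interval $y_x\pm2^{-t-2}$.
- A candidate is *on track* if $y_x\le64^{-i}$ at the start of every move $i\le t$. If it is on track and $y_x>0$, it has speed $32^{-t}$ and interval $[0,2]$. Otherwise its speed is zero.

By (10), the expected increase in $\sum u_x$ is at most $\sum_t\bar u\,8^{-t}\sqrt{2rM}\le2\bar u\sqrt{rM}$.

Next we bound the candidates' share of $\Pi$. The row for $x$ is its speed times $\vartheta_xz_x^{\mathsf T}$, where $\vartheta_x\le1$ is the product of $(y_x^++y_x^-)/(2\max y_x^\pm)$ over earlier moves. A helper stays in $[1/2,3/2]$, so it has $\vartheta_x\ge\prod_{i\ge1}(1-2^{-i})\ge1/4$.

Fix a time during move $t$, and let $\Sigma$ be the sum of $z_xz_x^{\mathsf T}$ over the helpers that have stopped in this move. Let $\Theta$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$. Its codimension is at most $2\operatorname{tr}\Sigma$. The matrix of active rows maps $\theta\in\Theta$ to a vector of squared length at least $64^{-t}|\theta|^2/32$. Hence the projection onto the image of $\Theta$ has diagonal entry at most $32\cdot16^{-t}|z_x|^2$ at a candidate $x$. The rest of $\Pi$ has rank at most $2\operatorname{tr}\Sigma$. By Chebyshev's inequality a helper stops in move $t$ with probability at most $2\cdot64^{-t}4^{t+2}=32\cdot16^{-t}$. With (11) this gives

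$$\sum_{x\in A\setminus H}\ell_x\le128\,r\,16^{-t}. \tag{12}$$

Let $e_t(x)$ be the probability that move $t$ ends with $|y_x^+-y_x^-|>64^{-t-1}$. By (10) and (12), the sum of $e_t(x)$ over candidates is at most $Cr4^{-t}$. Outside this event, a moving candidate stays on track whenever one of $y_x^\pm$ hits zero.

In move $0$ a candidate stops with probability at least $\Pr(|N(0,1)|\ge1)>1/4$. By the symmetry $B\mapsto-B$, one of its copies hits zero with probability at least $1/8$.

In move $t\ge1$, a moving candidate stops at $2$ with probability at most $64^{-t}$, because $y_x^++y_x^-$ is a nonnegative martingale. It fails to stop with probability at most $\Pr(|N(0,1)|\le2^{-t})\le0.8\cdot2^{-t}$. So one of its copies hits zero with probability at least $1-2^{-t}$.

Let $P_t(x)$ be the probability that $x$ is on track at move $t$. We have shown that $P_1\ge1/8-e_0$ and $P_{t+1}\ge(1-2^{-t})P_t-e_t$ for $t\ge1$. The expected number of candidates that stay on track forever is therefore at least $M/32-Cr\ge M/64$. These end with $u_x=0$. □

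### 3.3 Proof of Proposition 2

*First stage.* We push most of the $u_x$ close to $0$ or $1$. Put $\tau_x=\min(u_x,1-u_x)$ and

$$\omega(u)=1-u^{5/4}-(1-u)^{5/4},\qquad U=\sum_xu_x,\qquad\Omega=\sum_x\omega(u_x).$$

Then $c\tau_x\le\omega(u_x)\le5\tau_x/4$, $|\omega'|\le5/4$, and $\omega''(u)\le-c\min(u,1-u)^{-3/4}$.

Suppose that $\Omega\ge C_1r$, for a large constant $C_1$. For $b=1/4,1/8,\dots$ let $A_b=\{x:2b\le\tau_x<4b\}$. Since $\sum_b5b|A_b|\ge\Omega$ and $\sum_bb^{1/2}<\infty$, some $b$ has $b^{1/2}|A_b|\ge c\Omega$. Make a move on this $A_b$, with speed $b$ and intervals $u_x\pm b$.

Let $a$ be the expected active time of a point of $A_b$. Both of its copies have mean square displacement $ab^2$, so it stops with probability at most $2a$. It fails to stop with probability at most $a$. Hence $a\ge1/3$, and $E\,\omega(u_x^+)\le\omega(u_x)-cb^{5/4}$.

Put $D=b\sqrt{r|A_b|}$. By (10), and because $b^{5/4}|A_b|\ge cD\sqrt{\Omega/r}$,

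$$E(U')-U\le D,\qquad E(\Omega')-\Omega\le-cb^{5/4}|A_b|+\tfrac54D\le-c_1D\sqrt{\Omega/r}$$

for an absolute $c_1>0$, once $C_1$ is large. By concavity of the square root, $U+(4/c_1)\sqrt{r\Omega}$ falls by at least $D$ in expectation. There are finitely many points, so $b$ and $D$ are bounded below. Repeating such moves therefore reaches $\Omega<C_1r$ almost surely.

At that time $E(U)\le U_0+C\sqrt{rU_0}$, where $U_0$ is the initial value of $U$. The points with $u_x\ge1/2$ number at most $U+\sum_x\tau_x\le U+Cr$. We leave them alone from now on.

*Second stage.* Among the other points, let $N$ count those with $u_x>0$, and let $U$ now be their sum. Initially $U\le Cr$. While $N>\max(C_2r,4U)$, apply Lemma 1 to the $2\lfloor N/4\rfloor$ smallest of them, with $\bar u=2U/N$. One application gives

$$U'\ge U/2,\quad N'\ge N/2,\quad E(U')\le U\big(1+2\sqrt{r/N}\big),\quad E(N-N')\ge c_2N .$$

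Let $g(N)=1-(8/c_2)\sqrt{r/N}$. Take $C_2$ so large that Lemma 1 applies and $g(C_2r/2)\ge1/2$. Concavity of $g$ gives

$$E\big(U'g(N')\big)\le g(N)E(U')-\frac U2\,g'(N)\,c_2N\le Ug(N).$$

Each application lowers $N$ with probability at least $c_2$, so the stage ends. At its end $E(U)\le Cr$, and therefore $E(N)\le Cr$.

*Passing to the limit.* Form $X_K$ by keeping the points independently with probabilities $q_x$. By the last part of (8), $X_K$ has the law of an independent thinning at rate $1/K$. Unconditionally it is thus Poisson with intensity $\rho$.

The measure $Z_K=\sum_xs_x\delta_x$ satisfies $E(X_K\mid Z_K)=Z_K$. Since $s_x\le u_x$ and $E(U_0)=S$, its expected number of atoms is at most $S+C(\sqrt{rS}+r)$. By (8) and the law of large numbers, $Z_K(h)\to\int h\rho$ in mean as $K\to\infty$.

Regard $Z_K$ and $X_K$ as measures on the closed cube. Their total masses are uniformly integrable, so $(Z_K,X_K)$ converges in law along a subsequence, to $(Z,X)$ say. The identity $E(X_K(\phi)G(Z_K))=E(Z_K(\phi)G(Z_K))$, for bounded continuous $\phi$ and $G$, passes to the limit. Hence $E(X\mid Z)=Z$ and $E(Z)=\rho$. The size of the support is lower semicontinuous, so its bound also passes to the limit.

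For continuous $\tilde h$, the same limit gives $E|Z(\tilde h)-\int h\rho|\le\int|h-\tilde h|\rho$. Therefore $E|Z(h)-\int h\rho|\le2\int|h-\tilde h|\rho$, which can be made arbitrarily small. So $Z(h)=\int h\rho$ almost surely, and $Q=Z/\rho$ is the required rule. □

## 4 Fixed sample sizes

A Poisson sample sometimes has too few points. Discarding those outcomes would break the identity (5). A union bound over the samplers would make the cost depend on their number. Instead we repair the coupling for each sampler separately, without changing the rule.

### 4.1 Two spare points

The first step shows that a sample which is nearly iid can be made exactly iid by giving up two points. Write $p^\nu$ for the law of $\nu$ iid draws from $p$.

**Lemma 2** *Let $n\ge2$ and $\nu=n+2$. Suppose that, given $Q$, the points $Y_1,\dots,Y_\nu$ are exchangeable and each has law $pQ$, where $E(pQ)=p$. Suppose that their unconditional law has a density $\psi$ with respect to $p^\nu$, with $|\psi-1|\le1/(16n^2)$. Then $Q$ covers $(p,n)$.*

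**Proof:** Let $E_l$ integrate coordinate $l$ against $p$, and let $E_*=E_{n+1}E_{n+2}$. Let $\mathcal D$ be the closed subspace of $L^\infty(p^n)$ of functions whose conditional mean given any single coordinate is zero.

Expand $\prod_{l\le n}(E_l+(1-E_l))$ as in Efron & Stein (1981). On $\mathcal D$, the terms with fewer than two factors $1-E_l$ vanish. Grouping the others by their first two such factors gives, for $F\in\mathcal D$,

$$F=\sum_{a<b}F_{ab},\qquad F_{ab}=(1-E_a)(1-E_b)\prod_{l<b,\ l\ne a}E_l\,F .$$

Let $T_a$ swap coordinates $a$ and $n+1$, and let $T_b'$ swap $b$ and $n+2$. Define

$$\Lambda F=\sum_{a<b}(1-T_a)(1-T_b')F_{ab}.$$

Then $E_*\Lambda F=F$ and $\|\Lambda F\|_\infty\le8n^2\|F\|_\infty$.

Each term of $\Lambda F$ changes sign under either of its two swaps, and any $l\le n$ is fixed by at least one of them. Exchangeability gives

$$E\big(\Lambda F(Y)\,\delta_{Y_l}\mid Q\big)=0,\qquad l\le n. \tag{13}$$

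In particular $E_*(\psi\Lambda F)\in\mathcal D$. Also $1-E_*\psi\in\mathcal D$, because each $Y_l$ has law $p$. So

$$F\mapsto1-E_*\psi-E_*\big((\psi-1)\Lambda F\big)$$

maps $\mathcal D$ to itself, with Lipschitz constant at most $1/2$. Its fixed point has $\|F\|_\infty\le1/(8n^2)$. Hence $1+\Lambda F\ge0$, and the fixed point equation reads $E_*(\psi(1+\Lambda F))=1$.

Reweight the joint law of $(Q,Y)$ by $1+\Lambda F(Y)$. By (13), the law of $Q$ is unchanged, and so is the conditional law of each of $Y_1,\dots,Y_n$. These $n$ points are now iid from $p$. □

### 4.2 Averaging independent rules

**Proposition 3** *Let $0<\epsilon\le1/20$ and $k=\lceil C_0\epsilon^{-3}\log(1/\epsilon)\rceil$, where $C_0$ is a large absolute constant. Let $p$ be a density, let $n\ge1$ be an integer, and put $\mu=(1+8\epsilon)n/k$. Let $Q_1,\dots,Q_k$ be independent rules, exact for $p$. Suppose that each can be coupled with a Poisson process $X_i$ of intensity $\mu p$ so that $E(X_i\mid Q_i)=\mu pQ_i$. Then $Q=\frac1k\sum_iQ_i$ covers $(p,n)$.*

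**Proof:** By Proposition 1 we may assume $n>k$, so that $\mu\ge1$. Take the pairs $(Q_i,X_i)$ independent, and write $\mathbf Q=(Q_1,\dots,Q_k)$ and $\nu=n+2$. As $k\ge4/\epsilon$,

$$2\mu/\epsilon\le\nu\le(1-3\epsilon)(k-3)\mu. \tag{14}$$

*Bounding the counts.* Let $M_i$ be the size of $X_i$. Exactness gives $E(M_i\mid Q_i)=\mu$. So reweighting $(Q_i,X_i)$ by $\pi_i=1-\epsilon+\epsilon M_i/\mu$ leaves the law of $Q_i$ unchanged. Do this, and then replace $X_i$ by a uniformly chosen subset. Its size $c_i$ is $(1-\epsilon)M_i/\pi_i\le M_i$, rounded without bias to an adjacent integer. For the new $X_i$,

$$E(X_i\mid Q_i)=(1-\epsilon)\mu\,pQ_i,\qquad c_i\le2\mu/\epsilon,$$

and given $c_i$ alone its points are iid from $p$.

We need two tail bounds. Independent nonnegative variables have a sum that falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum E c_l^2))$. This follows from $e^{-x}\le1-x+x^2/2$. Given $\mathbf Q$, the counts are independent, with mean $(1-\epsilon)\mu$ and second moment at most $2(1-\epsilon)\mu^2/\epsilon$. By (14), any $k-3$ of them satisfy

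$$\Pr\Big(\sum_lc_l<\nu\,\Big|\,\mathbf Q\Big)\le\eta\equiv e^{-\epsilon^3k/8}. \tag{15}$$

Call $a$ *low* if $c_a<\nu/(k-2)$. Unconditionally,

$$\Pr(a\text{ is low})\le\xi\equiv2e^{-\epsilon^2\mu/2}. \tag{16}$$

This is trivial if $\epsilon\mu<1$. Otherwise $M_a\ge(1-\epsilon)\mu$ implies $c_a\ge(1-\epsilon)^2\mu-1\ge(1-3\epsilon)\mu$, so that $a$ is not low. The reweighted $M_a$ is stochastically at least Poisson$(\mu)$, and (16) follows from the Poisson lower tail.

Put $\zeta=\min(\eta,\xi)\le\sqrt{\eta\xi}$. We have $n\le k\mu$ and $\mu^2e^{-\epsilon^2\mu/4}\le9\epsilon^{-4}$, so $k^2n^2\zeta\le Ck^4\epsilon^{-4}e^{-\epsilon^3k/16}$. For large $C_0$, therefore,

$$4k^2\eta\le1,\qquad3k^2\zeta\le1/(16n^2), \tag{17}$$

whatever the value of $n$.

*The main kernel.* By a kernel we mean a finite exchangeable measure on $\nu$-tuples that depends on $\mathbf Q$. Its *margin* is its marginal on one coordinate, and its *average* is its expectation over $\mathbf Q$. We seek a kernel with margin $pQ$ and average close to $p^\nu$.

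For a pair $e$ of indices, put $X_{-e}=\sum_{l\notin e}X_l$ and $c_{-e}=\sum_{l\notin e}c_l$. Let $\kappa=(k-2)(1-\epsilon)\mu\ge\nu$. Let $\mathcal U(X)$ be the law of $\nu$ draws without replacement from $X$. Define

$$G_e=E\Big(\frac{c_{-e}}\kappa\,1_{c_{-e}\ge\nu}\ \mathcal U(X_{-e})\,\Big|\,\mathbf Q\Big).$$

This kernel depends only on the $Q_l$ with $l\notin e$. Its mass lies in $[1-\eta,1]$ by (15). If $c_{-e}<\nu$ then some index is low, so the average of $G_e$ is $p^\nu$ times a constant in $[1-k\zeta,1]$. Let $\hat G_e\le2G_e$ be $G_e$ normalized to mass one.

Let $G$ be the mean of the $G_e$ over all pairs. Its margin is

$$pQ-\frac1\kappa\sum_iE(w_iX_i\mid\mathbf Q), \tag{18}$$

where $w_i$ is the fraction of all pairs $e$ that have $i\notin e$ and $c_{-e}<\nu$.

*Restoring the margin.* If $w_i>0$ then some index is low. Define

$$w_{ai}=E\big(w_i\,1_{a\text{ is the first low index}}\mid\mathbf Q,X_i\big).$$

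The missing term in (18) is then $\kappa^{-1}\sum_{a,i}E(w_{ai}X_i\mid\mathbf Q)$. By (15), $w_{ai}\le\bar w_{ai}$, where

$$\bar w_{ai}=\min\big(\eta,\Pr(a\text{ is low}\mid Q_a)\big)\ \text{ for }a\ne i,\qquad\bar w_{ii}=\eta\,1_{i\text{ is low}} .$$

In both cases $E(\bar w_{ai})\le\zeta$.

For each $(a,i)$ fix a pair $e$ containing $a$ and $i$. Let $\mathcal L_{ai}$ be the law of the $c_i$ points of $X_i$ together with $\nu-c_i$ coordinates of a draw from $\hat G_e$, in random order. This makes sense because $c_i\le\nu$ by (14). Add to $G$, for each $(a,i)$, the signed kernel

$$\frac\nu\kappa E\big(w_{ai}\mathcal L_{ai}\mid\mathbf Q\big)-\frac1\kappa E\big(w_{ai}(\nu-c_i)\mid\mathbf Q\big)\,\hat G_e. \tag{19}$$

The contributions of $\hat G_e$ to the margin of (19) cancel, leaving $\kappa^{-1}E(w_{ai}X_i\mid\mathbf Q)$. So the total $G^*$ has margin exactly $pQ$, and hence mass one.

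Each pair $e$ is used by at most four choices of $(a,i)$, so at most $4\eta\hat G_e$ is subtracted for it. The term $G_e/\binom k2$ of $G$ is at least $\hat G_e/k^2$. By (17), $G^*$ is nonnegative.

*The average of $G^*$.* In each half of (19), bound $w_{ai}$ by $\bar w_{ai}$ and $\hat G_e$ by $2G_e$. The kernel $G_e$ is independent of $(\bar w_{ai},X_i)$, and its average is at most $p^\nu$. Given $(\bar w_{ai},c_i)$, the points of $X_i$ are iid from $p$. So each half of (19) has average at most $2\zeta p^\nu$.

There are $k^2$ choices of $(a,i)$. Hence the average of $G^*$ has a density $\psi$ with $|\psi-1|\le k\zeta+2k^2\zeta\le3k^2\zeta$. Draw $Y$ from $G^*$. By (17), Lemma 2 applies. □

Completing one subsample with points from the others is akin to the sample splitting that removes bias from fitted control variates (Avramidis & Wilson 1993). Here the splitting takes place only inside the coupling, and the estimate is a plain average.

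## 5 General envelopes

**Theorem 1** *Let $\rho\ge0$ have $S=\int\rho<\infty$. Let $\mathcal V$ be a space of dimension $r\ge1$ of integrable functions that vanish where $\rho$ does, and let $0<\epsilon\le1/2$. There is a rule $Q$, exact on $\mathcal V$, with*

$$E(N)\le(1+\epsilon)S+Cr\,\epsilon^{-4}\log(1/\epsilon), \tag{20}$$

*that covers $(p,n)$ for every density $p\in\mathcal V$ and every integer $n\ge1$ with $np\le\rho$. Moreover, for every integrable $f$ that vanishes where $\rho$ does,*

$$E(Q(f))=I,\qquad\operatorname{Var}(Q(f))\le\inf_{v\in\mathcal V}\int_{\rho>0}\frac{(f-v)^2}\rho\,dx. \tag{21}$$

**Proof:** Put $\epsilon'=\epsilon/10$, and take $k$ from Proposition 3 for $\epsilon'$. Let $Q$ be the average of $k$ independent rules $Q_i$ from Proposition 2, each for the intensity $\rho'=(1+8\epsilon')\rho/k$. Then

$$E(N)\le(1+8\epsilon')S+C\big(\sqrt{rkS}+rk\big)\le(1+\epsilon)S+Crk/\epsilon,$$

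which is (20).

Suppose that $np\le\rho$. Thin each Poisson process $X_i$, keeping a point $x$ with probability $np(x)/\rho(x)$. The thinned process is Poisson with intensity $\mu p$, where $\mu=(1+8\epsilon')n/k$, and its conditional mean given $Q_i$ is $\mu pQ_i$. Proposition 3 shows that $Q$ covers $(p,n)$.

Finally, for $v\in\mathcal V$ we have $Q_i(f)=\int v+E\big(X_i((f-v)/\rho')\mid Q_i\big)$. This has mean $I$ and variance at most $\int(f-v)^2/\rho'$. Averaging over $i$ gives (21). □

To compare this with Theorem 1 of Owen & Zhou (1998), let $\mathcal V$ be the span of the $p_j$ and take $\rho=\max_jn\alpha_jp_j$. Putting $v=Ip_j$ in (21) gives their bound (2), whether or not the $n\alpha_j$ are integers. It now holds at every sample size and with no unknown coefficients. The leading term of the cost falls from $n$ to $n\int\max_j\alpha_jp_j$, which is strictly smaller unless the supports are disjoint. For integer $n_j=n\alpha_j$, the variance bound is the quadratic case of

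$$E\,L\big(Q(f)-I\big)\le\min_jE\,L\big(\hat I_{p_j,n_j}-I\big),\qquad L\text{ convex}, \tag{22}$$

with the minimum taken over those $j$ for which $f$ vanishes where $p_j$ does. Because $Q$ is exact on $\mathcal V$, (22) persists if each sampler also uses any fixed control variate from $\mathcal V$ that vanishes where its density does. If we take $\rho=np_\alpha$ instead, then $Q(f)$ is also a conditional expectation of (4), for all $\beta$ simultaneously.

He & Owen (2014) extend (2) to competitors with their own control variates, and they optimize $\alpha$. Kondapaneni et al. (2019) find the variance minimizing weights in multiple importance sampling and identify them with control variates. Both results concern variance at optimal coefficients. Leluc et al. (2022) give finite sample bounds for fitted coefficients, under boundedness and tail assumptions.

Unbiased random rules that are exact on a given space go back to Ermakov & Zolotukhin (1960), whose weights can be negative. Migliorati & Nobile (2018) and Neumayer, Schäfer & Ullrich (2026) obtain exact rules with positive weights from independent points, with high probability. The latter need only of order $r\log r$ points. These papers bound the error through approximation errors, and they give no comparison like (22).

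Goldstein, Rinott & Scarsini (2011) compare stratified estimates in the convex order, under restrictions such as monotonicity of $f$. Andrieu & Vihola (2016) show that this order governs the efficiency of pseudo-marginal algorithms. The integral $\int\max_jp_j$ is the constant that Shtarkov (1987) found for minimax regret in universal coding.

## 6 Cost of safety

The first part of the next theorem allows any *method*. A method may randomize, may choose its points and its stopping time from the values seen so far, and may combine those values nonlinearly.

**Theorem 2** *(a) Let $p_1,\dots,p_m$ be any densities and let $n_j>0$. Suppose that a method is unbiased, with variance at most $\sigma_j^2/n_j$, for every $j$ and every integrand of the form $f=p_j1_A$. Then on $f=0$ its expected number of evaluations is at least $\int\max_jn_jp_j$.*

*(b) Split the cube into $r\ge2$ cells $A_j$ of equal volume, and let $S=r\lambda$ for an integer $\lambda\ge1$. A rule that covers the uniform sampler $(1,S)$ and each sampler $(r1_{A_j},1)$ has*

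$$E(N)\ge S+\sqrt{S(r-1)/20}. \tag{23}$$

**Proof:** (a) On $f=0$ the method returns $0$ almost surely. Let $\chi(A)$ be the expected number of points that it then places in $A$. Take $f=p_j1_A$, with $a=\int_Ap_j>0$, and use the same random numbers. Unless the run on $f=0$ visits $A$, the two runs agree and return $0$. By the Cauchy-Schwarz inequality,

$$a^2\le\chi(A)\,E(\hat I^2)\le\chi(A)\big(a^2+a/n_j\big).$$

Thus $\chi(A)\ge n_ja/(1+n_ja)$. Cutting $A$ into pieces of small $p_j$-measure gives $\chi(A)\ge n_j\int_Ap_j$. Now partition the cube according to which $n_jp_j$ is largest, and sum.

(b) Covering $(r1_{A_j},1)$ forces $Q(A_j)=1/r$. In the coupling for $(1,S)$, let $M_j$ count the $Y_i$ in $A_j$, so that $E(M_j\mid Q)=\lambda$. The $Y_i$ are distinct points of $Q$. Hence the number $N_j$ of points of $Q$ in $A_j$ is at least $M_j$. Conditioning on $Q$ shows that it is also at least $\lambda$. So

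$$E(N_j)\ge E\max(M_j,\lambda)=\lambda+\tfrac12E|M_j-\lambda| .$$

The binomial variable $M_j$ has variance $v=\lambda(1-1/r)\ge1/2$ and fourth central moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $E|M_j-\lambda|\ge\sqrt{v/5}$. Summing over the cells gives (23). □

By Theorems 1 and 2, the least expected cost of covering a finite list is $(1+o(1))S$ as $S/r\to\infty$, uniformly over lists. Here $S=\int\max_jn_jp_j$ and $r$ is the dimension of the span. To first order, safety under all convex losses costs no more than unbiasedness together with (2).

In part (b) the envelope has integral $S$ and the sample sizes add to $S+r$. For large $\lambda$, covering the list therefore costs more than running all of its samplers. The same example shows that the factor $\epsilon^{-4}\log(1/\epsilon)$ in (20) cannot be replaced by anything of smaller order than $\epsilon^{-1}$. We have not determined the right order between these two.

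## 7 Examples

In each example all samplers have the same size $n_0$. Mixture sampling spends $mn_0$ evaluations to guarantee (2). As $n_0\to\infty$, the optimal cost of (22) is asymptotic to $n_0\int\max_jp_j$. Gaussian densities are carried to the cube by a change of variables, which does not alter this integral.

### 7.1 Example 1

Defensive sampling uses a density $p$ together with the uniform density. Here $\int\max(1,p)=1+\frac12\int|p-1|\le2$. Every mixture $\alpha+(1-\alpha)p$ with $0\le\alpha\le1$ lies below $\max(1,p)$. So one rule covers the $n_0$-point defensive samplers for all $\alpha$ at once, and the mixing proportion need not be chosen.

### 7.2 Example 2

Let $p_j=N(\theta_j,1)$ with $0\le\theta_j\le a$, as when the right amount of drift is uncertain. Then $\int\max_jp_j\le1+a/\sqrt{2\pi}$. The factor $m$ is replaced by a constant that does not grow as the grid of drifts is refined.

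### 7.3 Example 3

Let $p_j$ shift the $j$th of $m$ independent standard Gaussian risk factors $Z_1,\dots,Z_m$ by $a$, where $0<a\le\sqrt{2\log m}$. For $t\ge1$,

$$\int\max_jp_j=E\max_je^{aZ_j-a^2/2}\le\big(me^{t(t-1)a^2/2}\big)^{1/t}.$$

Taking $t=\sqrt{2\log m}/a$ gives the bound $\exp(a\sqrt{2\log m}-a^2/2)$. For $m=1000$ and $a=1$, the factor $1000$ is replaced by one below $25$.
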